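\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{contribution}{Contribution}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}

\title{Classical Scaling of Functional Data:\\ Sharp Conditions for Consistency and Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classical scaling of $n$ independent draws from a distribution on a separable metric space, such as a space of densities. The embedding is strongly consistent if and only if the distribution has a finite second moment. Its error is of order $n^{-1/2}$ under a fourth moment, whatever the dimension of the space, and of minimax order under lower moments. Given an eigengap, we characterize the distributions for which each polynomial rate is attained, and we obtain a uniform linear expansion and a central limit theorem.
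\end{abstract}

\section{Introduction}

{\em Classical scaling (CS)} turns the pairwise distances between $n$ objects into $n$ points in a Euclidean space \cite{torgerson}. In {\em functional data analysis} the objects are curves or densities \cite{ramsay}. If the metric is Hilbertian, CS returns the scores of {\em principal component analysis (PCA)}, whose asymptotic theory is long established \cite{dauxois}. Many metrics on densities are not Hilbertian, among them the total variation, Fisher and Wasserstein metrics, and for these much less is known.

\subsection{Consistency of classical scaling}

A population version of CS on a metric measure space was formulated by Adams, Blumstein and Kassab \cite{adams}. Convergence to it was proved by Lim and M\'emoli \cite{lim} for compact spaces, and by Kroshnin, Stepanov and Trevisan \cite[Th 5.4]{kroshnin} under a fourth moment and an eigengap. Our starting point is the result of Arias-Castro and Qiao \cite[Prop 2.8]{ACQ}. They allow ties among the eigenvalues, and show that some extension of the CS embedding is strongly consistent in mean square. They assume that the space is compact and that certain level sets have probability zero, which excludes atoms. All three proofs compare the empirical and population measures by optimal transport.

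\begin{contribution}
We show that a finite second moment is necessary and sufficient for strong consistency on any separable metric space. The convergence holds for an explicit extension and in a weighted uniform norm.
\end{contribution}

That a second moment is enough rests on an inequality of Janson \cite[Lem 3.2]{janson}, who extended work of Lyons \cite{lyons} on distance covariance.

\subsection{Rates of convergence}

A rate obtained through optimal transport is that of the empirical measure, which deteriorates with the dimension of the space. A quantitative description of CS on random samples is posed as an open problem in \cite[Sec 1.2]{kroshnin}. The rates and limit theorems in \cite{li,vishwanath} concern a different problem, in which Euclidean distances are observed with noise.

The closest quantitative results are about kernel matrices. Koltchinskii and Gin\'e \cite{KG} prove a law of large numbers for the spectrum of any square integrable kernel. Their limit theorems, like those of Koltchinskii \cite{koltchinskii} for spectral projections, require further conditions on the kernel. Limit laws for eigenvalues have since been obtained for Lipschitz kernels on an interval \cite{chatterjee} and for graphons \cite{aalipur}. Rates for eigenfunctions are known under entropy conditions \cite{luxburg}, and for bounded kernels that are positive definite or smooth \cite{rosasco}. For PCA without a fourth moment, Kokoszka, Stoev and Xiong \cite{kokoszka} obtain limit theorems under regular variation. The kernel of CS is in general indefinite, unbounded and not of trace class, and we make no assumption on entropy or spectral decay.

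\begin{contribution}
We prove a finite-sample bound that depends only on a moment and on the spacing of the eigenvalues. It gives the rate $n^{-1/2}$ under a fourth moment, and the minimax rate under every moment of order in $(2,4]$.
\end{contribution}

\begin{contribution}
Assuming only a second moment and an eigengap, we expand the error to first order, simultaneously at all points of the space. We also give a necessary and sufficient condition for each polynomial rate. A central limit theorem holds whenever the rate is $n^{-1/2}$.
\end{contribution}

\subsection{Content}

Section~\ref{sec:general} contains the setting and the results. Section~\ref{sec:examples} applies them to Hilbert metrics, bounded metrics and the Wasserstein metric. Section~\ref{sec:discussion} discusses their scope. The proofs are in Section~\ref{sec:proofs}.

\section{General results}
\label{sec:general}

\subsection{Setting}

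Let $(\bbQ,\delta)$ be a separable metric space and $\mu$ a Borel probability measure on it that is not a point mass. Let $Q,Q',Q_1,Q_2,\dots$ be iid from $\mu$, and let $\mu_n$ be the empirical measure of $Q_1,\dots,Q_n$. Until Section~\ref{sec:sample} the distances $\delta_{ij}:=\delta(Q_i,Q_j)$ are known exactly, which is the {\em population setting} of \cite{ACQ}. The embedding dimension is $d$. Put
\[
\sigma^2:=\E\delta(Q,Q')^2,\qquad w(q)^2:=\E\delta(q,Q)^2 .
\]
For a scalar or vector valued function $h$ on $\bbQ$, we write $\|h\|_\mu$ and $\|h\|_n$ for its norms in $L_2(\mu)$ and $L_2(\mu_n)$, and
\[
\|h\|_+^2:=\|h\|_\mu^2+\|h\|_n^2,\qquad \|h\|_w:=\sup_{q\in\bbQ}\frac{\|h(q)\|}{w(q)} .
\]

\subsection{Embedding problem}

\paragraph{Population embedding}
Suppose that $\sigma<\infty$, and define the doubly centered kernel
\begin{equation}\label{b}
b(x,y):=\tfrac12\big(w(x)^2+w(y)^2-\delta(x,y)^2-\sigma^2\big).
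\end{equation}
The triangle and Minkowski inequalities give
\begin{equation}\label{w}
|w(x)-w(y)|\le\delta(x,y)\le w(x)+w(y),\qquad \sigma\le 2w(x).
\end{equation}
Hence $|w(x)^2+w(y)^2-\delta(x,y)^2|\le 2w(x)w(y)$, which yields the following form of Janson's inequality:
\begin{equation}\label{envelope}
|b(x,y)|\le 3w(x)w(y).
\end{equation}
The operator on $L_2(\mu)$ with kernel $b$ is therefore Hilbert--Schmidt. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, followed by zeros if there are finitely many. For $\lambda_k>0$, take orthonormal eigenfunctions $\phi_k$, defined at every point by $\phi_k(x)=\lambda_k^{-1}\int b(x,y)\phi_k(y)\mu({\rm d}y)$. Let $\Pi$ be the set of maps
\[
q\mapsto O\big(\sqrt{\lambda_1}\phi_1(q),\dots,\sqrt{\lambda_d}\phi_d(q)\big)^\top,
\]
over all orthogonal matrices $O$ and all choices of eigenfunctions, where an entry with $\lambda_k=0$ is zero. These maps minimize the expected strain $\E[(\langle\pi(Q),\pi(Q')\rangle-b(Q,Q'))^2]$; see \cite{ACQ,lim}.

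We say that there is an {\em eigengap} if $\lambda_d>\lambda_{d+1}$, and we then set $\gamma:=\lambda_d-\lambda_{d+1}$. Otherwise, $\gamma$ is the smallest nonzero value of $|\lambda_k-\lambda_d|$ over $k\ge1$. We will see that $\lambda_1>0$, so $\gamma>0$ in all cases.

\paragraph{Classical scaling}
Let $b_n$ be the kernel \eqref{b} computed with $\mu_n$ in place of $\mu$, and let $B_n:=(b_n(Q_i,Q_j))$. If $B_n$ has eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and orthonormal eigenvectors $u_1,u_2,\dots$, then CS returns the points $p_i\in\bbR^d$ with $p_{i,k}:=(\nu_k^+)^{1/2}u_{i,k}$. We extend it by the formula of Gower \cite{gower}, also known as the Nystr\"om extension \cite{bengio}:
\begin{equation}\label{gower}
\pi_{n,k}(q):=\frac1{\nu_k}\sum_{j=1}^n b_n(q,Q_j)\,p_{j,k}.
\end{equation}
Coordinates with $\nu_k\le0$ or $k>n$ are set to zero. Then $\pi_n(Q_i)=p_i$. We measure the error by
\[
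\cE_n:=\min_{\pi\in\Pi}\|\pi_n-\pi\|_+ ,
\]
which accounts both for the points returned by CS and for the embedding of a new observation.

\subsection{Consistency}

\begin{theorem}\label{thm:consistency}
(i) If $\sigma<\infty$, then almost surely $\min_{\pi\in\Pi}\|\pi_n-\pi\|_w\to0$, and in particular $\cE_n\to0$.

(ii) If $\sigma=\infty$, then for every $\pi:\bbQ\to\bbR^d$ with $\|\pi\|_\mu<\infty$, almost surely
\[
\limsup_{n\to\infty}\ \min_{O,\,v}\ \frac1n\sum_{i=1}^n\|p_i-O\pi(Q_i)-v\|^2=\infty,
\]
where $O$ ranges over orthogonal matrices and $v$ over $\bbR^d$.
\end{theorem}

Part (i) implies the conclusion of \cite[Prop 2.8]{ACQ}, namely $\E_Q[\min_{\pi\in\Pi}\|\pi_n(Q)-\pi(Q)\|^2]\to0$. Here a single element of $\Pi$ serves for all points, and the convergence is uniform on bounded sets, including outside the support of $\mu$. From now on we assume that $\sigma<\infty$.

\subsection{Rates of convergence}

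\subsubsection{Moment conditions}

The next bound allows ties among the eigenvalues, as well as $\lambda_d=0$.

\begin{theorem}\label{thm:rate}
Let $1<r\le2$. Suppose that
\begin{equation}\label{class}
\E\delta(Q,Q')^{2r}\le M\sigma^{2r}\qquad\text{and}\qquad\gamma\ge\gamma_0\sigma^2,
\end{equation}
where $\gamma_0>0$. There is a constant $C$ depending only on $(r,M,\gamma_0)$ such that
\[
\bbP(\cE_n>\sigma t)\le C\,n^{1-r}t^{-r}\qquad\text{for all } n\ge1 \text{ and } 0<t\le1 .
\]
\end{theorem}

Thus $\cE_n=O_P(n^{1/r-1})$ whenever $\E\delta(Q,Q')^{2r}<\infty$. In particular, $\cE_n=O_P(n^{-1/2})$ under the assumptions of any of \cite{ACQ,kroshnin,lim}. No method does better over the class \eqref{class}, even in a Euclidean space.

\begin{proposition}\label{prp:lower}
Let $\bbQ=\bbR^{d+1}$. There are $M,\gamma_0,c>0$ depending only on $d$ with the following property. For all $1<r\le2$, all $n$, and every map $\hat\pi:\bbQ\to\bbR^d$ computed from $Q_1,\dots,Q_n$, some $\mu$ satisfying \eqref{class} has
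\[
\bbP\Big(\min_{\pi\in\Pi}\|\hat\pi-\pi\|_\mu\ge c\,\sigma n^{1/r-1}\Big)\ge\frac14 .
\]
\end{proposition}

\begin{remark}
The choice of extension matters. The one used in \cite{ACQ,kroshnin} takes at most $n$ values, so its $L_2(\mu)$ distance to $\pi$ is at least the $n$-point quantization error of $\pi(Q)$. This is at least of order $n^{-1/d}$ when $\pi(Q)$ has a density \cite[Sec 6]{graf}.
\end{remark}

\subsubsection{Exact conditions}

Suppose that there is an eigengap. Fix $\pi:=(\sqrt{\lambda_k}\phi_k)_{k\le d}$, so that $\Pi$ consists of the maps $O\pi$. Define the residual kernel
\[
s(x,y):=b(x,y)-\langle\pi(x),\pi(y)\rangle,
\]
and let $S$ be its integral operator on $L_2(\mu)$. Since $S\le\lambda_{d+1}$, the inverse $(\lambda_k-S)^{-1}$ exists for $k\le d$ and has norm at most $1/\gamma$. It can be evaluated at every point through
\[
T_kh:=\lambda_k^{-1}\big(h+S(\lambda_k-S)^{-1}h\big).
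\]
Define $\psi=(\psi_1,\dots,\psi_d)^\top$, $Z_n$ and $\rho_n$ by
\[
\psi_k(\cdot,y):=\pi_k(y)\big[T_ks(\cdot,y)-1\big],\qquad
Z_n:=\frac1n\sum_{j=1}^n s(\cdot,Q_j)\pi(Q_j),\qquad
\rho_n:=n^{-1/2}+\|Z_n\|_+ .
\]

\begin{theorem}\label{thm:expansion}
Suppose that $\sigma<\infty$ and $\lambda_d>\lambda_{d+1}$. There are random orthogonal matrices $O_n$ and random variables $\eps_n=o_P(1)$ such that, simultaneously for all $q\in\bbQ$,
\[
\Big\|O_n^\top\pi_n(q)-\pi(q)-\frac1n\sum_{j=1}^n\psi(q,Q_j)\Big\|\le\eps_n\big(\|Z_n(q)\|+\rho_nw(q)\big).
\]
\end{theorem}

The empirical covariance of $\pi(Q)$ does not appear in the expansion. The embedding can therefore converge much faster than the eigenvalues do. Its rate is determined by the tails of two random variables,
\[
U:=\|\pi(Q)\|\,\|s(\cdot,Q)\|_\mu,\qquad V:=\|\pi(Q)\|\,|s(Q,Q)| .
\]
The first measures how far an observation displaces the other points, and the second how far it displaces itself.

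\begin{theorem}\label{thm:exact}
Suppose that $\sigma<\infty$ and $\lambda_d>\lambda_{d+1}$.
\begin{enumerate}
\item[(i)] For $1<r<2$, we have $\cE_n=O_P(n^{1/r-1})$ if and only if, as $t\to\infty$,
\[
\bbP(U>t)=O(t^{-r})\qquad\text{and}\qquad\bbP(V>t)=O(t^{-2r/(r+2)}).
\]
\item[(ii)] We have $\cE_n=O_P(n^{-1/2})$ if and only if
\[
\E U^2<\infty\qquad\text{and}\qquad\bbP(V>t)=O(t^{-1}).
\]
In that case $\sqrt n\,(O_n^\top\pi_n-\pi)$ converges in distribution in $L_2(\mu;\bbR^d)$ to a centered Gaussian element with the covariance of $\psi(\cdot,Q)$.
\item[(iii)] It never holds that $\cE_n=o_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\subsection{Sample setting}
\label{sec:sample}

When each $Q_i$ is a density known only through a sample, the distances have to be estimated. If the estimates satisfy the triangle inequality, it suffices that they be consistent in mean square. In comparison, \cite[Th 5.4]{kroshnin} requires convergence of the distances in fourth mean.

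\begin{proposition}\label{prp:sample}
Suppose that $\sigma<\infty$. For each $n$, let $(\hat\delta_{ij})$ be a random pseudometric on $\{1,\dots,n\}$, and let $\hat p_1,\dots,\hat p_n$ be its CS embedding. If
\[
\eta_n^2:=\frac1{n^2}\sum_{i,j}(\hat\delta_{ij}-\delta_{ij})^2\to0
\]
almost surely, or in probability, then $\min_{\pi\in\Pi}\frac1n\sum_i\|\hat p_i-\pi(Q_i)\|^2\to0$ in the same sense.
\end{proposition}

\section{Examples}
\label{sec:examples}

\subsection{Hilbert metrics}

Let $\bbQ$ be a subset of a separable Hilbert space, as happens for the $L_2$ metric. Then $\pi(Q)$ is the vector of the first $d$ PCA scores. Let $\Sigma$ be the covariance operator of $Q$, and let $Q^\perp$ be the part of $Q-\E Q$ orthogonal to the first $d$ principal directions. Given an eigengap,
\[
U=\|\pi(Q)\|\,\|\Sigma^{1/2}Q^\perp\|,\qquad V=\|\pi(Q)\|\,\|Q^\perp\|^2 .
\]

\paragraph{Independent scores}
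If $\pi(Q)$ and $Q^\perp$ are independent, then $\E U^2$ and $\E V$ are finite. The rate $n^{-1/2}$ and the central limit theorem then hold under a second moment alone.

\paragraph{Are both conditions needed?}
Take $d=1$, and let $\epsilon,\epsilon'$ be uniform signs, independent of each other and of $X$ and $J$ below. First let $Q=X(\epsilon,\epsilon'/2)\in\bbR^2$, where $X\ge0$, $\E X^3<\infty$ and $\E X^4=\infty$. Then $\E V<\infty$ but $\E U^2=\infty$.

Next let $Q=J^{2/5}(\epsilon e_0+\epsilon'e_J)$, where $(e_j)$ is orthonormal and $\bbP(J=j)\propto j^{-2}$ for $j\ge1$. The covariance is diagonal with leading direction $e_0$, and $U\propto J^{1/5}$ while $V=J^{6/5}$. Thus $\E U^2<\infty$ but $\bbP(V>t)\asymp t^{-5/6}$. By Theorem~\ref{thm:exact}, $\cE_n=O_P(n^{-3/10})$, and this exponent cannot be improved.

\subsection{Bounded metrics: total variation and Fisher}

Let $\bbQ$ be the set of all Lebesgue densities on $\bbR^k$. Equip it with the total variation metric, or with the nonparametric Fisher metric $2\arccos\int\sqrt{qq'}$. Both spaces are separable and bounded, and neither is compact or Hilbertian. For every $\mu$, CS is uniformly consistent over all densities and $\cE_n=O_P(n^{-1/2})$. Given an eigengap, the central limit theorem holds, and
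\[
\max_{i\le n}\|O_n^\top p_i-\pi(Q_i)\|=O_P\big(\sqrt{(\log n)/n}\big).
\]
Indeed, Theorem~\ref{thm:expansion} bounds the left side by $O_P(1)(\max_i\|Z_n(Q_i)\|+\rho_n)$. We then use $\E\|Z_n\|_\mu^2=O(1/n)$, Hoeffding's inequality given $Q_i$, and a union bound.

\subsection{Wasserstein $W_2$ metric}

Let $\bbQ$ be the set of distributions $q$ on $\bbR^k$ with $M_2(q):=\int\|x\|^2q({\rm d}x)<\infty$, and let $\delta=W_2$. Since $M_2(q)$ is the squared distance from $q$ to the point mass at the origin, CS is strongly consistent exactly when $\E M_2(Q)<\infty$. Its error is $O_P(n^{-1/2})$ when $\E M_2(Q)^2<\infty$, for every $k$.

\paragraph{Sample setting}
Suppose that $\E M_2(Q)<\infty$. Let $\hat Q_i$ be the empirical measure of $m_i$ independent draws from $Q_i$, and let $\hat\delta_{ij}:=W_2(\hat Q_i,\hat Q_j)$. Then $\E\eta_n^2\le4\max_i\E W_2(\hat Q_i,Q_i)^2$. As $m_i\to\infty$, the variable $W_2(\hat Q_i,Q_i)^2$ tends to zero almost surely, and it is bounded by the uniformly integrable variables $2M_2(\hat Q_i)+2M_2(Q_i)$. By Proposition~\ref{prp:sample}, CS is consistent as soon as $n$ and $\min_im_i$ tend to infinity, with no relation required between them.

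\section{Discussion}
\label{sec:discussion}

\subsection{Isomap}

Isomap applies CS to shortest-path distances in a neighborhood graph, and these form a metric when the graph is connected. If $\delta$ is taken to be the intrinsic metric and satisfies our assumptions, Proposition~\ref{prp:sample} reduces the consistency of the Isomap embedding to the mean square consistency of the graph distances. The intrinsic metric need not be Euclidean.

\subsection{Remaining questions}

Theorems~\ref{thm:expansion} and~\ref{thm:exact} require an eigengap, and we do not know the exact conditions when $\lambda_d=\lambda_{d+1}>0$. Theorem~\ref{thm:consistency}(ii) concerns almost sure convergence, and does not rule out convergence in probability for some distributions with $\sigma=\infty$. Finally, \eqref{envelope} uses the triangle inequality, so divergences such as Kullback--Leibler are not covered.

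\section{Technical details}
\label{sec:proofs}

Except in the proofs of Theorem~\ref{thm:consistency}(ii) and Proposition~\ref{prp:lower}, we rescale $\delta$ so that $\sigma=1$. Then $\mu w^2=1$ and $w\ge1/2$, where $\mu h$ stands for $\int h\,{\rm d}\mu$. We write $Hh:=h-\mu_nh$, and also use $H$ for the $n\times n$ centering matrix. Matrix norms are Frobenius norms.

\paragraph{A uniform law of large numbers}
Let $\|h\|_*$ be the smallest $L$ such that
\[
\|h(y)\|\le Lw(y),\qquad\|h(y)-h(y')\|\le L\,\delta(y,y')w(y)w(y')\qquad\text{for all }y,y'.
\]
Let $\cF$ be the set of scalar functions with $\|h\|_*\le1$. It is equicontinuous at every point. It has a countable subset that is dense for pointwise convergence, so the suprema below are measurable. By \eqref{b} and \eqref{w},
\[
|b(x,y)-b(x,y')|\le\delta(y,y')\big(w(x)+w(y)+w(y')\big).
\]
Together with \eqref{envelope}, this gives
\begin{equation}\label{bstar}
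\|b(x,\cdot)\|_*\le12w(x).
\end{equation}
The following lemma is an instance of the argument of Ranga Rao \cite{rao}. Uniform laws of large numbers are applied to eigenfunctions in \cite{koltchinskii,luxburg}.

\begin{lemma}\label{lem:ulln}
For each $\eps>0$, there are a function $u\ge0$ with $\|u\|_\mu\le\eps$ and finitely many bounded functions $h_l$ such that every $h\in\cF$ satisfies $|h-h_l|\le u$ for some $l$. Moreover, almost surely,
\[
\theta_n:=\sup_{h,h'\in\cF}|(\mu_n-\mu)(hh')|\to0 .
\]
\end{lemma}

\begin{proof}
By separability, $\bbQ$ has a countable Borel partition into cells on which $w$ is bounded and every $h\in\cF$ oscillates by at most $\eps/4$. Keep finitely many cells, so that the union $A$ of the others satisfies $\|w\mathbb I_A\|_\mu\le\eps/2$. Let the $h_l$ be the functions that vanish on $A$ and, on each kept cell, equal a multiple of $\eps/4$ whose absolute value is at most the supremum of $w$ there. Then $u:=\eps/2+w\mathbb I_A$ has the required property.

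For $h,h'\in\cF$ and suitable $l,l'$, we have $|hh'-h_lh_{l'}|\le u(2w+u)$. The strong law, applied to finitely many functions, gives $\limsup_n\theta_n\le2\eps(2+\eps)$.
\end{proof}

\paragraph{A perturbation bound}
Assume for now that there is an eigengap. Constants $c,C>0$ may change from line to line and depend only on a lower bound for $\gamma$, which we also call $\gamma$. By \eqref{envelope}, $\sum_k\lambda_k^2\le9$, so $\lambda_1\le3$ and $d\le9/\gamma^2$. By \eqref{bstar} and the formula for $\phi_k$, the functions $1$, $w$, $\pi_k$ and $s(x,\cdot)/w(x)$ all belong to $C\cF$. Writing $S_nh(x):=\mu_n(s(x,\cdot)h)$, we obtain
\begin{equation}\label{smoothing}
\|Sh\|_*\le C\|h\|_\mu,\qquad\|S_nh\|_*\le C\|w\|_n\|h\|_n .
\end{equation}
From the definitions, $\mu\pi=0$ and $\mu(\pi\pi^\top)=\Lambda:={\rm diag}(\lambda_1,\dots,\lambda_d)$. Also $S1$ and $S\pi$ vanish at every point. Put
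\[
\bar\pi_n:=\mu_n\pi,\qquad K_n(x,z):=(\mu_n-\mu)\big(s(x,\cdot)s(z,\cdot)\big),
\]
and
\begin{equation}\label{zeta}
\zeta:=HS_nH\pi=Z_n-\mu_nZ_n-\bar\pi_nHS_n1 .
\end{equation}
With $\|\cdot\|_{++}$ denoting the norm of $L_2((\mu+\mu_n)^{\otimes2})$, define
\[
\chi_n:=|\mu_nw^2-1|+\|\bar\pi_n\|+\|\mu_n(\pi\pi^\top)-\Lambda\|+\|Z_n\|_++\|K_n\|_{++}.
\]
The first three terms are at most $C\theta_n$. Moreover,
\begin{equation}\label{theta}
\|Z_n\|_w+\|S_n1\|_w\le C\theta_n,\qquad|K_n(x,z)|\le C\theta_nw(x)w(z).
\end{equation}
Hence $\chi_n\to0$ almost surely.

Let $O_n$ minimize $\|O^\top\pi_n-H\pi\|_n$ over orthogonal matrices $O$, and set
\[
f:=O_n^\top\pi_n,\qquad e:=f-H\pi,\qquad\Gamma:=\mu_n(ff^\top),\qquad N:=\mu_n(fe^\top).
\]
Since $B_n$ annihilates constant vectors, $\mu_nf=\mu_ne=0$. Note that $f-\pi=e-\bar\pi_n$.

\begin{lemma}\label{lem:perturbation}
If $\chi_n\le c$, then $N$ is symmetric, $\|\Gamma-\Lambda\|\le C\chi_n\le\gamma/2$, and
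\begin{gather}
\Gamma e=\zeta+HS_ne-NH\pi\quad\text{on }\bbQ,\label{master}\\
\|\Gamma e-\zeta\|_*\le C\|e\|_n,\qquad\|e\|_n\le C\|\zeta\|_n,\label{ebound}\\
c\big(\|\zeta\|_++\|\bar\pi_n\|\big)\le\cE_n\le\|f-\pi\|_+\le C\big(\|\zeta\|_++\|\bar\pi_n\|\big).\label{twosided}
\end{gather}
\end{lemma}

\begin{proof}
We may assume that $\mu_nw^2\le2$. By \eqref{smoothing} and \eqref{zeta}, $\|\zeta\|_+\le C\chi_n$.

{\em Step 1: the residual matrix.} We show that the largest eigenvalue $\beta$ of $(s(Q_i,Q_j)/n)$ is at most $\lambda_{d+1}+\gamma/8$. Suppose otherwise. Extend a corresponding eigenvector $(v_j)$ to the function $v:=(n\beta)^{-1}\sum_js(\cdot,Q_j)v_j$, normalized so that $\|v\|_n=1$. Then $S_nv=\beta v$ on $\bbQ$, and therefore
\begin{align*}
\beta^2(1-\|v\|_\mu^2)&=\iint K_n(x,z)v(x)v(z)\,\mu_n({\rm d}x)\mu_n({\rm d}z),\\
\beta(\beta-S)v&=\int K_n(\cdot,z)v(z)\,\mu_n({\rm d}z).
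\end{align*}
Take $c\le\gamma^2/128$. As $\beta>\gamma/8$, these identities give $\|v\|_\mu^2\ge1/2$ and $\|(\beta-S)v\|_\mu\le\gamma/16$. This contradicts $\beta-S\ge\gamma/8$.

{\em Step 2: the error on the sample.} Let $X$ be the $n\times d$ matrix with rows $n^{-1/2}(H\pi)(Q_i)^\top$, and let $R:=n^{-1}H(s(Q_i,Q_j))H$. Since $B_n=H(b(Q_i,Q_j))H$, we have
\[
B_n/n=XX^\top+R,\qquad\|RX\|=\|\zeta\|_n,\qquad\|X^\top X-\Lambda\|\le C\chi_n\le\gamma/8 .
\]
Let $P$ be the orthogonal projection onto the column space of $X$, and put $A_0:=XX^\top+(I-P)R(I-P)$. Then
\begin{equation}\label{A0}
\|B_n/n-A_0\|\le2\|RP\|\le C\|\zeta\|_n .
\end{equation}
The two summands of $A_0$ act on orthogonal subspaces. The first has $d$ eigenvalues that are at least $\lambda_d-\gamma/8$. By Step 1, the second has none above $\lambda_{d+1}+\gamma/8$.

Let $A$ be any symmetric matrix with $\|A-A_0\|\le\gamma/8$. Write the part of its spectral decomposition belonging to its $d$ largest eigenvalues as $YY^\top$, where $Y$ is $n\times d$ and is rotated to minimize $\|Y-X\|$. We claim that
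\begin{equation}\label{procrustes}
\|Y-X\|\le C\|A-A_0\| .
\end{equation}
Let $g(t)$ equal $0$ for $t\le\lambda_{d+1}+\gamma/4$, equal $t$ for $t\ge\lambda_d-\gamma/4$, and be affine in between. It is $(6/\gamma)$-Lipschitz. We have $g(A_0)=XX^\top$ and, by Weyl's inequality, $g(A)=YY^\top$. If $(a_i,v_i)$ and $(a'_j,v'_j)$ are the eigenpairs of $A$ and $A_0$, then
\[
\|YY^\top-XX^\top\|^2=\sum_{i,j}\big(g(a_i)-g(a'_j)\big)^2\langle v_i,v'_j\rangle^2\le(6/\gamma)^2\|A-A_0\|^2 .
\]
To pass to the factors we use a variant of \cite[Lem 5.4]{tu}. The optimal rotation makes $Y^\top X$ symmetric and positive semidefinite. Put $D:=Y-X$ and $W:=Y+X$. Then $W^\top D$ is symmetric, $W^\top W\ge X^\top X\ge\gamma/2$, and $YY^\top-XX^\top=\frac12(WD^\top+DW^\top)$. Hence
\[
\|YY^\top-XX^\top\|^2=\tfrac12{\rm trace}(W^\top WD^\top D)+\tfrac12\|W^\top D\|^2\ge\tfrac\gamma4\|D\|^2,
\]
which proves \eqref{procrustes}.

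Now take $A=B_n/n$, so that $Y$ has rows $n^{-1/2}f(Q_i)^\top$. We get $\|e\|_n\le C\|\zeta\|_n$. It follows that $\|\Gamma-\Lambda\|=\|Y^\top Y-\Lambda\|\le C\chi_n$. Also $N=Y^\top Y-Y^\top X$ is symmetric, and $\|N\|\le C\|e\|_n$.

{\em Step 3: the extension.} The kernel $b_n$ is obtained from $b$ by applying $H$ in each variable. Since $\mu_nf=0$ and $\Gamma=O_n^\top{\rm diag}(\nu_k/n)O_n$, formula \eqref{gower} reads
\[
\Gamma f=H\int b(\cdot,y)f(y)\,\mu_n({\rm d}y)=\mu_n(f\pi^\top)H\pi+HS_nf .
\]
Substituting $\mu_n(f\pi^\top)=\Gamma-N$ and $f=H\pi+e$ gives \eqref{master}. The first bound in \eqref{ebound} follows from \eqref{smoothing}.

{\em Step 4: the two-sided bound.} By \eqref{ebound}, $\|e\|_+\le C\|\zeta\|_+$ and $\|\zeta\|_+\le C\|e\|_+$. The former gives the upper bound in \eqref{twosided}. For the lower bound, let $O$ satisfy $\cE_n=\|\pi_n-O\pi\|_+$. Then
\[
\cE_n^2\ge\|\pi_n-OH\pi\|_n^2+\|\bar\pi_n\|^2\ge\|e\|_n^2+\|\bar\pi_n\|^2=\|\pi_n-O_n\pi\|_n^2 .
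\]
Thus $\|\bar\pi_n\|\le\cE_n$ and $\|(O-O_n)\pi\|_n\le2\cE_n$. As $\mu_n(\pi\pi^\top)\ge\gamma/2$, we get $\|O-O_n\|\le C\cE_n$. Hence $\|f-\pi\|_+\le C\cE_n$, and so $\|\zeta\|_+\le C\|e\|_+\le C\cE_n$.
\end{proof}

We now drop the eigengap assumption.

\begin{lemma}\label{lem:ties}
There is $d'\ge1$ with $\lambda_{d'}-\lambda_{d'+1}\ge\gamma$ for which the following holds. Let $\chi_n$ and $Z_n$ be computed in dimension $d'$. Almost surely on the event $\chi_n\le c$, some $\pi^\circ\in\Pi$ satisfies
\[
\|\pi_n-\pi^\circ\|_+\le C\chi_n,\qquad\|\pi_n-\pi^\circ\|_w\le C(\chi_n+\|Z_n\|_w).
\]
\end{lemma}

\begin{proof}
If $\lambda_d>\lambda_{d+1}$, take $d'=d$ and $\pi^\circ=O_n\pi$, and use \eqref{zeta}, \eqref{ebound} and \eqref{twosided}.

Suppose that $\lambda_d=\lambda_{d+1}>0$. Let $d_0+1,\dots,d'$ be the indices $k$ with $\lambda_k=\lambda_d$, and apply the first case in dimension $d'$. With $\hat\Lambda:={\rm diag}(\nu_k/n)_{k\le d'}=O_n\Gamma O_n^\top$, we have
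\[
\Lambda O_n-O_n\Lambda=(\Lambda-\hat\Lambda)O_n+O_n(\Gamma-\Lambda).
\]
By Weyl's inequality, the right side has norm at most $C\|\Gamma-\Lambda\|$. The $(k,l)$ entry of the left side is $(\lambda_k-\lambda_l)(O_n)_{kl}$. So the entries of $O_n$ linking $\{1,\dots,d_0\}$ with $\{d_0+1,\dots,d'\}$ are bounded by $C\|\Gamma-\Lambda\|$. Set them to zero, and replace the diagonal blocks by their orthogonal polar factors. A polar factor is a nearest orthogonal matrix, so the resulting matrix $O'$ satisfies $\|O'-O_n\|\le C\|\Gamma-\Lambda\|\le C\chi_n$. As $O'$ is block diagonal, the first $d$ coordinates of $O'\pi$ form an element $\pi^\circ$ of $\Pi$. The first $d$ coordinates of the $d'$-dimensional extension form $\pi_n$, and both bounds follow.

Suppose finally that $\lambda_d=0$. Let $d'$ be the number of positive eigenvalues, and let $s$ be the residual kernel in dimension $d'$. It is continuous and $S\le0$. Test $S$ against linear combinations of normalized indicators of shrinking balls. This shows that $(s(x_i,x_j))$ is negative semidefinite whenever the $x_i$ lie in the support of $\mu$, which has full measure by separability. If $d'$ were zero, we would get $\delta(x,y)^2=b(x,x)+b(y,y)-2b(x,y)\le0$ on the support, contradicting $\sigma=1$. So $d'\ge1$; this argument shows that $\lambda_1>0$ in general. Moreover, almost surely $B_n/n=XX^\top+R$ with $R\le0$, so $B_n$ has at most $d'$ positive eigenvalues. The last $d-d'$ coordinates of $\pi_n$ therefore vanish, and the first case applies in dimension $d'$.
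\end{proof}

\paragraph{Proof of Theorem~\ref{thm:consistency}}
Part (i) follows from Lemma~\ref{lem:ties}, since $\chi_n$ and $\|Z_n\|_w$ tend to zero almost surely.

For (ii), fix $q_0\in\bbQ$. By the triangle inequality, $\E\delta(Q,q_0)^2=\infty$. The second Borel--Cantelli lemma then gives $\limsup_n\delta(Q_n,q_0)^2/n=\infty$, and hence $\limsup_n\delta_{1n}^2/n=\infty$, almost surely. Testing $B_n$ against $(1,0,\dots,0,-1)^\top/\sqrt2$ shows that $\nu_1\ge\delta_{1n}^2/2$. As $\|\pi_n\|_n^2\ge\nu_1/n$, we have $\limsup_n\|\pi_n\|_n=\infty$. Since $\mu_n\pi_n=0$,
\[
\|\pi_n-O\pi-v\|_n\ge\|\pi_n-OH\pi\|_n\ge\|\pi_n\|_n-\|\pi\|_n,
\]
and $\|\pi\|_n\to\|\pi\|_\mu<\infty$ almost surely. \qed

\paragraph{Proof of Theorem~\ref{thm:rate}}
Here constants may also depend on $r$ and $M$. By Jensen's inequality, $\mu w^{2r}\le M$. By Lemma~\ref{lem:ties}, it is enough to prove the stated tail bound for $\chi_n$. Since $w\ge1/2$, $\chi_n$ is at most $C$ times a sum of at most $C$ terms of the form $\|G_n\|_{++}$, where
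\[
G_n(x,z):=(\mu_n-\mu)\kappa(x,z,\cdot),\qquad|\kappa(x,z,y)|\le w(x)w(z)w(y)^2 .
\]
Put $a:=n^{1-r}t^{-r}$. After rescaling $t$, it suffices to show that $\bbP(\|G_n\|_{++}>Ct)\le Ca$ for $0<t\le1$. We may assume that $a\le1$.

Let $\tau:=nt$, and let $\Omega$ be the event that $\max_jw(Q_j)^2\le\tau$ and $\mu_nw^2\le2$. The inequality of von Bahr and Esseen \cite{bahr} states that $\E|\sum_j\xi_j|^r\le2\sum_j\E|\xi_j|^r$ for independent centered $\xi_j$ and $1\le r\le2$. With Markov's inequality it gives
\[
\bbP(\Omega^c)\le nM\tau^{-r}+Cn^{1-r}\le Ca .
\]
For fixed $(x,z)$, let $Y_j(x,z)$ be the variable $\kappa(x,z,Q_j)\IND{w(Q_j)^2\le\tau}/(w(x)w(z))$ minus its mean. Then $|Y_j|\le2\tau$ and $\E Y_j^2\le M\tau^{2-r}$. The truncation changes the mean by at most $M\tau^{1-r}=Mta\le Mt$.

Now $\|G_n\|_{++}^2$ is a weighted sum of $G_n(x,z)^2$, averaged over $Q$ and $Q'$. Here $x$ runs through $Q_1,\dots,Q_n,Q$ and $z$ through $Q_1,\dots,Q_n,Q'$, each with weights $1/n,\dots,1/n,1$. For each pair, remove from $n^{-1}\sum_jY_j(x,z)$ the at most two terms whose index is that of $x$ or $z$. This changes it by at most $4t$. What remains, denoted $\bar Y$, satisfies
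\[
\E[\bar Y^2\mid x,z]\le M\tau^{2-r}/n=Mt^2a .
\]
Let $\Xi$ be the corresponding weighted sum of $w(x)^2w(z)^2\bar Y^2$, averaged over $Q$ and $Q'$, with each factor $w(Q_i)^2$ replaced by $w(Q_i)^2\wedge\tau$. On $\Omega$ we have $\|G_n\|_{++}\le3(M+4)t+\Xi^{1/2}$. Treating the pairs $x=z=Q_i$ separately,
\[
\E\Xi\le Mt^2a\big(4+n^{-1}\mu[(w^2\wedge\tau)^2]\big)\le5Mt^2a .
\]
Hence $\bbP(\Xi>t^2)\le5Ma$, which completes the proof. \qed

\paragraph{Proof of Proposition~\ref{prp:lower}}
We use Le Cam's two-point method. Let $\epsilon:=1/(2n)$ and $z_\pm:=n^{1/(2r)}(1,\pm1)$. Let $\mu_0$ be uniform on $\{-2,2\}\times\{-1,1\}\times\{-3,3\}^{d-1}$. Let $\mu_\pm$ be the mixture that gives weight $1-\epsilon$ to $\mu_0$ and weight $\epsilon$ to the uniform distribution on $\{-z_\pm,z_\pm\}\times\{-3,3\}^{d-1}$. The covariance of $\mu_\pm$ is block diagonal, with blocks
\[
(1-\epsilon)\begin{pmatrix}4&0\\0&1\end{pmatrix}+\frac{n^{1/r-1}}2\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}\qquad\text{and}\qquad9I_{d-1}.
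\]
The eigenvalues of the first block are at most $6$ and differ by at least $3/2$. Also $\epsilon\|z_\pm\|^{2r}\le2$ and $5\le\sigma^2\le18d$. So \eqref{class} holds with constants depending only on $d$.

The leading eigenvector $v_\pm$ of the first block makes an angle $\pm\vartheta$ with the first axis, where $\tan2\vartheta=n^{1/r-1}/(3(1-\epsilon))$. The vector $v_-$ is at distance $\sin2\vartheta$ from the leading $d$-dimensional eigenspace for $\mu_+$. Since the covariance of $\mu_0$ dominates the identity, the two target sets $\Pi_+$ and $\Pi_-$ are at distance at least $\sin2\vartheta$ in $L_2(\mu_0)$. Hence, for one of the two signs, $\hat\pi$ is at $L_2(\mu_0)$ distance at least $\frac12\sin2\vartheta$ from $\Pi_\pm$ with $\mu_0^{\otimes n}$-probability at least $1/2$. The result follows because $\mu_\pm\ge\mu_0/2$, $\mu_\pm^{\otimes n}\ge\mu_0^{\otimes n}/2$, and $\sin2\vartheta\ge n^{1/r-1}/4$. \qed

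\paragraph{Proof of Theorem~\ref{thm:expansion}}
We want to replace $\mu_n$ by $\mu$ in \eqref{master}. The difficulty is that $e$ depends on the sample, and that $\|Z_n\|_w$ is not controlled by $\rho_n$. The next lemma deals with this.

\begin{lemma}\label{lem:decoupling}
For each bounded measurable $h$, $(\mu_n-\mu)(hZ_n)=o_P(n^{-1/2})$. Moreover,
\[
\sup_{h\in\cF}\|(\mu_n-\mu)(hZ_n)\|=o_P(\rho_n).
\]
\end{lemma}

\begin{proof}
For bounded $h$, we have
\[
(\mu_n-\mu)(hZ_n)=\frac1{n^2}\sum_{i,j}\kappa(Q_i,Q_j),\qquad\kappa(x,y):=\big[h(x)s(x,y)-Sh(y)\big]\pi(y).
\]
The kernel $\kappa$ has mean zero in $x$, and also in $y$ because $S\pi=0$. It satisfies $\|\kappa(x,y)\|\le C_hw(x)w(y)^2$. Since $\mu w^2<\infty$, almost surely $\max_{i\le n}w(Q_i)=o(\sqrt n)$. The diagonal terms therefore contribute at most $C_hn^{-1}\max_iw(Q_i)\,\mu_nw^2=o(n^{-1/2})$.

In the other terms we may, with probability tending to one, replace $\kappa$ by $\kappa_n(x,y):=\kappa(x,y)\IND{w(y)^2\le n}$. This kernel still has mean zero in $x$. So the terms $(i,j)$ and $(i',j')$ are orthogonal unless $i=i'$ or $(i,j)=(j',i')$. With $\bar\kappa_n(x):=\E\kappa_n(x,Q')$, this gives
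\[
\E\Big\|\sum_{i\ne j}\kappa_n(Q_i,Q_j)\Big\|^2\le2n^2\E\|\kappa_n(Q,Q')\|^2+n^3\|\bar\kappa_n\|_\mu^2 .
\]
By dominated convergence, $\E\|\kappa_n(Q,Q')\|^2\le C_h^2\,\mu(w^4\IND{w^2\le n})=o(n)$. Since $\kappa$ has mean zero in $y$, $\|\bar\kappa_n\|_\mu\le C_h\,\mu(w^2\IND{w^2>n})=o(1)$. The display is thus $o(n^3)$, which proves the first claim.

For the second, take $u$ and $(h_l)$ from Lemma~\ref{lem:ulln}. If $|h-h_l|\le u$, then $\|(\mu_n-\mu)((h-h_l)Z_n)\|\le\|u\|_+\rho_n$ by the Cauchy--Schwarz inequality, and $\limsup_n\|u\|_+\le\sqrt2\,\eps$ almost surely. Apply the first claim to each $h_l$, and let $\eps\to0$.
\end{proof}

We work on the event $\chi_n\le c$, whose probability tends to one. Note that $\rho_n\to0$ almost surely and $\bar\pi_n=O_P(n^{-1/2})$. Since $\mu Z_n=0$, Lemma~\ref{lem:decoupling} with $h=1$ gives $\mu_nZ_n=o_P(n^{-1/2})$. By \eqref{smoothing}, \eqref{zeta} and \eqref{theta},
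\begin{equation}\label{zetaZ}
\|\zeta-Z_n\|_*=O_P(n^{-1/2}),\qquad\|\zeta-Z_n\|_w=o_P(n^{-1/2}).
\end{equation}
By \eqref{ebound}, $\|e\|_+$ and $\|N\|$ are $O_P(\rho_n)$, and
\begin{equation}\label{split}
\|e-\Gamma^{-1}Z_n\|_*=O_P(\rho_n).
\end{equation}
Apply Lemma~\ref{lem:decoupling} to $\Gamma^{-1}Z_n$ and Lemma~\ref{lem:ulln} to $e-\Gamma^{-1}Z_n$. This yields
\[
\sup_{h\in\cF}\|(\mu_n-\mu)(he)\|=o_P(\rho_n).
\]
Taking for $h$ multiples of $s(x,\cdot)/w(x)$ and of $\pi_k$, we obtain
\begin{equation}\label{replace}
\|(S_n-S)e\|_w=o_P(\rho_n),\qquad N=\mu_n(\pi e^\top)+\mu_n(ee^\top)=\mu(\pi e^\top)+o_P(\rho_n).
\end{equation}

Call a random function {\em negligible} if its norm at $q$ is at most $o_P(1)(\|Z_n(q)\|+\rho_nw(q))$, with the same $o_P(1)$ factor for all $q$. Such a function has $L_2(\mu)$ norm $o_P(\rho_n)$. Rewrite \eqref{master} as
\begin{equation}\label{linear}
\Lambda e-Se+N\pi-Z_n=(\Lambda-\Gamma)e+(\zeta-Z_n)+(S_n-S)e-\mu_n(e\,S_n1)+N\bar\pi_n .
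\end{equation}
The first four terms on the right are negligible by \eqref{split}, \eqref{zetaZ}, \eqref{replace} and \eqref{theta}, respectively. So is the last, which is $O_P(\rho_nn^{-1/2})$.

Multiply \eqref{linear} on the right by $\pi^\top$ and integrate against $\mu$. The terms $Se$ and $Z_n$ drop out, because $s$ is symmetric and $S\pi=0$. By \eqref{replace} and the symmetry of $N$, we are left with $\Lambda N+N\Lambda=o_P(\rho_n)$. As $\lambda_k+\lambda_l\ge2\gamma$ for $k,l\le d$, it follows that $N=o_P(\rho_n)$.

Hence $(\lambda_k-S)e_k-Z_{n,k}$ is negligible for each $k$. By \eqref{smoothing}, $T_k$ maps negligible functions to negligible functions, and $T_k(\lambda_k-S)e_k=e_k$ at every point. So $e_k-T_kZ_{n,k}$ is negligible. This is the assertion, since $f-\pi=e-\bar\pi_n$ and $n^{-1}\sum_j\psi_k(\cdot,Q_j)=T_kZ_{n,k}-\bar\pi_{n,k}$. \qed

\paragraph{Proof of Theorem~\ref{thm:exact}}
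Since $\mu_n\pi_n=0$, we have $\cE_n\ge\|\bar\pi_n\|$, and (iii) follows from the central limit theorem in $\bbR^d$.

Fix $1<r\le2$ and put $a_n:=n^{1/r-1}\ge n^{-1/2}$. By \eqref{twosided} and \eqref{zetaZ}, $\cE_n=O_P(a_n)$ if and only if both $\|Z_n\|_\mu$ and $\|Z_n\|_n$ are $O_P(a_n)$. We use the following fact about iid variables $X_j\ge0$ and $0<\alpha<2$:
\begin{equation}\label{tails}
\sum_{j\le n}X_j^2=O_P(n^{2/\alpha})\quad\Longleftrightarrow\quad\bbP(X_1>t)=O(t^{-\alpha}).
\end{equation}
Indeed, the left side implies that $(1-\bbP(X_1>Ln^{1/\alpha}))^n\ge1/2$ for some $L$ and all $n$, which gives the right side. The converse follows by truncating at $Ln^{1/\alpha}$, with $L$ large, and applying Markov's inequality.

Write $Z_n=n^{-1}\sum_j\xi_j$, where $\xi_j:=s(\cdot,Q_j)\pi(Q_j)$. The $\xi_j$ are iid centered elements of $L_2(\mu;\bbR^d)$, and $\|\xi_j\|_\mu$ is distributed as $U$.

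{\em Necessity of the condition on $U$.} Suppose that $\|Z_n\|_\mu=O_P(a_n)$. Let $\tilde\xi_j$ be $\xi_j$ minus an independent copy, so that $\|\sum_j\tilde\xi_j\|_\mu=O_P(n^{1/r})$. For fixed vectors $x_j$ in a Hilbert space and independent uniform signs $\epsilon_j$, the variable $\|\sum_j\epsilon_jx_j\|^2$ has mean $\sum_j\|x_j\|^2$, and its second moment is at most three times the squared mean. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/12$. As the $\tilde\xi_j$ are symmetric,
\[
\bbP\Big(\sum_j\|\tilde\xi_j\|_\mu^2>2t\Big)\le12\,\bbP\Big(\Big\|\sum_j\tilde\xi_j\Big\|_\mu^2>t\Big).
\]
So $\sum_j\|\tilde\xi_j\|_\mu^2=O_P(n^{2/r})$. By \eqref{tails} if $r<2$, and by the strong law if $r=2$, the variable $\|\tilde\xi_1\|_\mu$ satisfies the condition stated for $U$. So does $U$, because $\bbP(U>t+m)\le2\bbP(\|\tilde\xi_1\|_\mu>t)$ for a median $m$ of $U$.

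{\em Consequences of the condition on $U$.} Assume that it holds, and let $\xi'_j:=\xi_j\IND{\|\xi_j\|_\mu\le Ln^{1/r}}$. The probability that $\xi'_j\ne\xi_j$ for some $j\le n$ is $O(L^{-r})$, uniformly in $n$. For fixed $L$, integrating the tail gives $\E\|\xi'_1\|_\mu^2=O(n^{2/r-1})$ and $\|\E\xi'_1\|_\mu=O(n^{1/r-1})$. So a sum of $n$ or $n-1$ of the $\xi'_j$ has expected squared norm $O(n^{2/r})$. Moreover, by independence,
\[
\E\Big\|\sum_{j\ne i}\xi'_j(Q_i)\Big\|^2=\E\Big\|\sum_{j\ne i}\xi'_j\Big\|_\mu^2 .
\]
Taking $L$ large and using Markov's inequality, we conclude that
\begin{equation}\label{offdiag}
\|Z_n\|_\mu=O_P(a_n),\qquad\frac1n\sum_i\Big\|\frac1n\sum_{j\ne i}\xi_j(Q_i)\Big\|^2=O_P(a_n^2).
\end{equation}

{\em The condition on $V$.} We have $Z_n(Q_i)=n^{-1}\xi_i(Q_i)+n^{-1}\sum_{j\ne i}\xi_j(Q_i)$, and the $V_i:=\|\xi_i(Q_i)\|$ are iid copies of $V$. Given \eqref{offdiag}, $\|Z_n\|_n=O_P(a_n)$ if and only if $n^{-3}\sum_iV_i^2=O_P(a_n^2)$, that is, $\sum_iV_i^2=O_P(n^{1+2/r})$. By \eqref{tails} with $\alpha=2r/(r+2)$, this is the stated condition on $V$. This proves both equivalences.

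Under the conditions in (ii), $\rho_n=O_P(n^{-1/2})$, so the remainder in Theorem~\ref{thm:expansion} has $L_2(\mu)$ norm $o_P(n^{-1/2})$. The elements $\psi(\cdot,Q_j)$ are iid and centered, and $\|\psi(\cdot,Q)\|_\mu\le U/\gamma+\|\pi(Q)\|$ is square integrable. The central limit theorem in a separable Hilbert space completes the proof. \qed

\paragraph{Proof of Proposition~\ref{prp:sample}}
By passing to subsequences, it suffices to treat almost sure convergence. Let $\hat B_n$ be the doubly centered matrix built from $(\hat\delta_{ij})$. We first show that $\|\hat B_n-B_n\|/n\to0$, by a uniform integrability argument like that of \cite[Lem 3.4]{janson}.

Put $v_i^2:=n^{-1}\sum_j\delta_{ij}^2$ and $\sigma_n:=\|v\|_n$, and define $\hat v_i$ and $\hat\sigma_n$ in the same way from $(\hat\delta_{ij})$. Then $\|\hat v-v\|_n\le\eta_n$ and $|\hat\sigma_n-\sigma_n|\le\eta_n$. Relations \eqref{b}--\eqref{envelope} hold for both pseudometrics on $\{1,\dots,n\}$ with the uniform measure. Let $x_i:=v_i+|\hat v_i-v_i|$. If $x_i,x_j\le L$, these relations give
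\[
|(\hat B_n-B_n)_{ij}|\le L|\hat v_i-v_i|+L|\hat v_j-v_j|+2L|\hat\delta_{ij}-\delta_{ij}|+2L\eta_n .
\]
In all cases the left side is at most $6x_ix_j$. Hence
\[
\|\hat B_n-B_n\|/n\le6L\eta_n+6\sqrt2\,\|x\|_n\,\|x\IND{x>L}\|_n .
\]
Now $x\IND{x>L}\le2v\IND{v>L/2}+2|\hat v-v|$, and $v_i\le w(Q_i)+\|w\|_n$ by \eqref{w}. By the strong law, the bound tends to zero when $n\to\infty$ and then $L\to\infty$.

If there is an eigengap, \eqref{A0} gives $\|\hat B_n/n-A_0\|\to0$. The result then follows from \eqref{procrustes} with $A=\hat B_n/n$, since $\bar\pi_n\to0$. If $\lambda_d=\lambda_{d+1}>0$, we argue as in Lemma~\ref{lem:ties}, with $Y^\top Y\to\Lambda$ in place of $\Gamma$. If $\lambda_d=0$, the first $d'$ coordinates converge by the eigengap case. By Weyl's inequality, each remaining coordinate has mean square at most $\|\hat B_n-B_n\|/n$, since $B_n$ has at most $d'$ positive eigenvalues. \qed

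\end{document}
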